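# Efficiency-Truthfulness-Dimension Trade-Off in Collaborative Mean Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**—In collaborative mean estimation, $m$ agents pay for Gaussian samples and share them through a mechanism without payments. An agent may collect too little, fabricate her submission, and use any estimator. The best known truthful mechanism, due to Chen, Zhu, and Kandasamy, has a social penalty of at most twice the optimum. This paper asks whether the optimum itself can be an equilibrium, and shows that the answer depends on the dimension $d$. If the optimal sample size per agent is any fixed $n\ge2$ and $m$ is large, an exactly efficient equilibrium exists if and only if $d\ge3$. For $d\ge6$, a truthful and exactly efficient equilibrium exists for every $n$, outside finitely many pairs $(m,d)$. Our mechanisms punish mainly near points where Stein shrinkage has lowered an honest agent's risk, so her maximum risk does not rise. We also bound the loss uniformly in $n$ for $d\le5$, with the optimal leading constant among symmetric equilibria when $d=1$.

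**Index Terms**—Collaborative learning, mechanism design, minimax estimation, Stein shrinkage.

## I. Introduction

Data sharing lets each participant learn from many samples while paying for only a few. It also invites free-riding. Counting the submitted samples does not prevent this, since an agent can generate a large artificial dataset from a small real one.

Chen *et al.* [1] formalized the problem for normal means. An agent's penalty is her maximum risk plus her sampling cost. A mechanism is *efficient* if, at equilibrium, the sum of the penalties equals its minimum over all mechanisms and behaviors. They essentially achieved efficiency in two models that restrict what agents may do. For unrestricted agents, they achieved a factor of 2. To our knowledge, it has remained open whether an efficient mechanism exists for unrestricted agents, in any dimension.

There is a natural reason to expect that none does. A mechanism must punish suspicious submissions, and honest Gaussian data sometimes look suspicious. Honest agents are then sometimes punished, which appears to waste data.

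This paper shows that the argument is valid in one and two dimensions and fails from three dimensions on. Shrinkage can then lower the risk near chosen points without raising it anywhere. The mechanism spends exactly this saving on punishment. An agent who collects less is punished more often, and no estimator can absorb the difference. We obtain the following results.

- For every fixed $n\ge2$ and all large $m$, an efficient equilibrium exists if and only if $d\ge3$. The positive direction uses an explicit truthful mechanism.
- For $d\ge6$, a truthful efficient equilibrium exists for every $n$ once $m+d$ exceeds an absolute constant. This includes two agents in high dimension.
- Uniformly in $n$, the relative loss is at most $(1+o(1))/(4\ln m)$ for $d=1$, $O(1/(\ln m\ln\ln m))$ for $d=2$, $O(1/\ln^2m)$ for $d=3$, and $m^{-\Omega(1)}$ for $d=4,5$. No mechanism improves the constant $1/4$ for its worst-off agent.

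Section II reviews earlier work, and Section III sets up the model. Section IV studies efficiency. Section V gives the lower bound for a scalar mean, and Section VI concludes. All proofs are in the Appendix.

## II. Related Work

### A. Data Sharing

The works [3]–[5] study how much data self-interested agents contribute when the contributed data are genuine. Dorner *et al.* [6] allow competitors to manipulate their reports within a parametric family.

Chen *et al.* [1] allow arbitrary fabrication. Their mechanism compares a submission with a validation sample, reveals that sample, and corrupts the remaining data according to the discrepancy. For vector distributions with bounded variance, they obtain an approximate equilibrium with ratio $2+O(1/m)$. Our second mechanism borrows their revealed validation sample. Clinton *et al.* [2] consider unequal costs and separately sampled coordinates, where the worst-case ratio is $\Theta(\sqrt m)$. None of these works attains exact efficiency under arbitrary fabrication.

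### B. Incentives

Cai *et al.* [7] induce optimal effort by cross-checking reports and making payments. Mirrlees [8] observed that rare, severe punishments can approach the first-best outcome under Gaussian noise. We use that idea, although severity is limited here because an agent can always fall back on her own data. It is also known that a designer can benefit when agents evaluate worst cases [9]. In these models, however, the agent cannot redistribute her risk by choosing an estimator.

### C. Shrinkage

The sample mean is admissible for $d\le2$ and inadmissible for $d\ge3$ [10], [11]. We rely on Stein's superharmonic estimators [12] and Brown's Bayes risk identity [13]. Strawderman [14] found proper Bayes minimax estimators for $d\ge5$, the phenomenon behind Lemma 3. Shrinkage toward several targets is due to George [15]. Trading maximum risk against local gains was studied in [16], [17].

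The dependence of our rates on $d$ parallels the threshold behavior of Schrödinger operators [18], and Lemma 3 uses the IMS localization formula [19]. These works do not consider incentives.

## III. Framework of Collaborative Mean Estimation

### A. Collaborative Estimation

We use the model of [1] with vector samples. Each of $m\ge2$ agents can draw independent vectors from $\mathcal N(\mu,\sigma^2\mathbf I_d)$ at cost $c$ per vector. Only $\mu$ is unknown. A mechanism is a published, possibly randomized map from the submitted datasets to one allocation per agent.

If agent $i$ collects $n_i$ samples and outputs $h_i$, her penalty is

$$p_i=\sup_{\mu}\mathbb E_\mu\|h_i-\mu\|^2+cn_i. \tag{1}$$

With $N'$ samples in total, every maximum risk is at least $d\sigma^2/N'$. The social penalty $\sum_ip_i$ is therefore minimized by pooling $n=\sigma\sqrt{d/(mc)}$ samples per agent. As in [1], $n$ is taken to be an integer. The minimum is $P^*=2d\sigma^2/n$, and the *penalty ratio* is $\mathrm{PR}=\sum_ip_i/P^*$.

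### B. Strategic Model

As in [1], an agent chooses a deterministic sample size $n_i\ge0$. Her submission is any function of her data and private randomness. Her estimate may also depend on her allocation.

An *equilibrium* is an exact Nash equilibrium for (1). It is *truthful* if all agents submit their data unchanged, and *efficient* if $\mathrm{PR}=1$. Every equilibrium is individually rational, since an agent can ignore her allocation and work alone.

### C. Normalization and Risk Identities

Let $N=mn$. We multiply all samples by $\sqrt N/\sigma$ and denote the new mean by $\theta$. An agent with $\xi n$ samples and risk function $R$ then has penalty $\sup_\theta R(\theta)+d\xi$. The optimal penalty per agent is $2d$.

**Table I. Notation**

| Notation | Definition |
|---|---|
| $X\sim\mathcal N(\theta,\mathbf I)$ | Mean of $N$ samples |
| $W\sim\mathcal N(\theta,\frac m{m-1}\mathbf I)$ | Mean of $n$ samples from each other agent |
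| $\phi_v$ | Density of $\mathcal N(0,v\mathbf I)$ |
| $Q$ | Standard normal upper tail |
| $I(f)$ | Fisher information $\int\Vert\nabla f\Vert^2/f$ |
| $C$ | A constant that may change between occurrences |

Our mechanisms compute $W$ from the first $n$ points of each other submission, padded with zeros if necessary. Against truthful opponents, an agent with $\xi\ge1$ thus has penalty at least

$$\frac{dm}{m-1+\xi}+d\xi\ \ge\ 2d. \tag{2}$$

Let $h$ be a randomized estimator based on $X$ with finite risk. Put $B(\theta)=\mathbb E_\theta(h-X)$ and $w(\theta)=\mathbb E_\theta\|h-X\|^2$. Differentiating the Gaussian density gives

$$R=d+2\operatorname{div}B+w. \tag{3}$$

For $h=X+b(X)$, with $b$ smooth and both $b$ and $\operatorname{div}b$ bounded, this is Stein's formula $R=d+\mathbb E_\theta[2\operatorname{div}b(X)+\|b(X)\|^2]$ [12].

For a prior $\pi$ with marginal $f=\pi*\phi_1$, the posterior mean is $X+\nabla\ln f(X)$, and [13]

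$$\text{Bayes risk}=d-I(f). \tag{4}$$

We also use the pointwise inequality

$$\phi_{v'}\ge(v/v')^{d/2}\phi_v\qquad(v'\ge v). \tag{5}$$

## IV. Efficiency of Truthful Data Sharing

### A. Necessity of Shrinkage

**Theorem 1.** *Let $m\ge3$ and $n\ge2$. If $d\le2$, no mechanism has an efficient equilibrium. In any dimension, there is no efficient equilibrium in which every agent's bias is constant in $\mu$.*

*Proof.* See Appendix A.

An efficient design must therefore break translation symmetry.

### B. Efficiency From Three Dimensions

For $0\le\varepsilon\le1$, with $\varepsilon>0$ if $d\le2$, define

$$\psi_\varepsilon=\int_0^\infty e^{-\varepsilon u/8}\phi_{u+2}\,du,\qquad V_\varepsilon=\frac{8\phi_2}{\psi_\varepsilon},$$

$$A(\varepsilon)=8\int\phi_2\psi_\varepsilon=8\int_0^\infty\frac{e^{-\varepsilon u/8}}{(2\pi(u+4))^{d/2}}\,du. \tag{6}$$

Integrating over $u\in[1,2]$ and using (5) gives $\psi_\varepsilon\ge\phi_3/C$. Hence $V_\varepsilon(x)\le C_Ve^{-\|x\|^2/12}$, where $C_V$ depends only on $d$.

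**Lemma 1.**

*(a) Let $\Psi=\sum_y\psi_\varepsilon(\cdot-y)$, summed over finitely many points $y$. The estimator $X+2\nabla\ln\Psi(X)$ has risk*

$$d+\varepsilon-\sum_y\mathbb E_\theta\frac{8\phi_2(X-y)}{\Psi(X)}. \tag{7}$$

*(b) Let $\varepsilon<\varepsilon'\le1$. There is a prior $\pi$ whose marginal $f$ satisfies $\|\nabla\ln f\|^2\le2d+1$, and for which $F(\lambda)=\lambda\int V_\varepsilon f-I(f)$ satisfies*

$$F(1)\le\varepsilon,\qquad F(\lambda)\ge\varepsilon'\quad\text{for }\lambda\ge A(\varepsilon)/A(\varepsilon').$$

*Proof.* See Appendix B.

Part (a) says that shrinkage can absorb a punishment of size $V_\varepsilon$. Part (b) says that no estimator can absorb a slightly larger one.

**Assumption 1.** *The dimension $d$ and $\alpha\in(0,1/4]$ are fixed, and $K=(1-3\alpha)\ln m$. Moreover:*

- *$m^{-\alpha/4}\le\eta\le(\ln m)^{-3/2}$;*
- *$\varepsilon=0$ if $d\ge3$, and $(\ln m)^{-2}\le\varepsilon\le1/2$ if $d\le2$;*
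- *$A(\varepsilon)\le(1+K\eta)A(\varepsilon')$, where $\varepsilon'=\varepsilon+(1+\alpha)d\eta$.*

Put $\xi_1=\lfloor(1+\eta)n\rfloor/n$, $\Lambda=m^{1/2-\alpha}$, $\rho=\ln m$, and $\omega=m^{-\alpha/2}$. Define $z$ by $\Lambda^2Q(z)=C_V$, and let $a=z\sqrt{m/\xi_1}$. The mechanism uses four anchors and a withholding profile:

$$y_{s,j}=(sa+j\Lambda)\mathbf e_1\quad(s,j=\pm1),\qquad q(x)=\frac{1-\omega}{C_V}V_\varepsilon(x)\mathbf 1\{\|x\|\le\rho\}.$$

> **Algorithm 1: Anchored withholding (for each agent)**
>
> 1. Let $\hat s$ be the sign of the first coordinate of her submitted mean, or $+1$ if this is undefined.
> 2. With probability $\sum_jq(W-y_{-\hat s,j})$, return nothing.
> 3. Otherwise, return $W$.

The *reference strategy* collects and submits $\xi_1n$ samples. If $W$ is returned, it forms $X$ from $W$ and its own first $n$ samples, and uses the estimator of Lemma 1(a) with the four anchors. Otherwise, it outputs $-\hat sa\mathbf e_1$. Having two anchors on each side ensures that withholding does not reveal the mean.

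**Lemma 2.** *Under Assumption 1, the following hold for all large $m$ and every $n$, provided that every other agent truthfully submits at least $n$ samples.*

*(a) The reference strategy has penalty at most $d+\varepsilon+d\xi_1$.*

*(b) Every strategy with fewer than $n$ samples has penalty greater than $d+\varepsilon+d\xi_1$.*

*Proof.* See Appendix C.

**Theorem 2.** *Fix $d$. For all large $m$ and every $n\ge1$, some mechanism has a symmetric truthful equilibrium with $\mathrm{PR}\le1+r_d(m)$, where*

$$r_1=\frac{1+o(1)}{4\ln m},\qquad r_2=\frac{1+o(1)}{2\ln m\,\ln\ln m},\qquad r_3=\frac{C}{\ln^2m},\qquad r_d=m^{-\gamma_d}\quad(d\ge4),$$

*and $\gamma_d>0$. If $d\ge3$ and $n<1/r_d(m)$, the reference strategies form an efficient equilibrium of Algorithm 1.*

*Proof.* See Appendix D.

Theorems 1 and 2 together identify the critical dimension.

**Corollary 1.** *Fix $d$ and $n\ge2$. For all large $m$, an efficient equilibrium exists if and only if $d\ge3$. When it exists, it can be taken to be truthful.*

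### C. Efficiency for Every Sample Size

The exact part of Theorem 2 uses the fact that an agent cannot reduce her effort by less than a fraction $1/n$. To cover all $n$, her minimax risk must respond linearly to arbitrarily small increases in punishment. The next lemma provides this response in five or more dimensions.

**Lemma 3.** *Let $D\ge5$, and let $V:\mathbb R^D\to\mathbb R$ satisfy $0\le V(x)\le e^{-\|x\|^2/(21D)}$ and $\int V\phi_1\ge0.9$. Define*

$$\Gamma(\lambda)=\sup_{f=\pi*\phi_1}\Big[\lambda\int Vf-I(f)\Big],\qquad\lambda_*=\sup\{\lambda:\Gamma(\lambda)\le0\}.$$

*Then $0<\lambda_*\le D/0.9$, and some estimator based on $X\sim\mathcal N(\theta,\mathbf I_D)$ has risk at most $D-\lambda_*\mathbb E_\theta V(X)$ at every $\theta$. Moreover, for an absolute constant $\kappa_0>0$,*

$$\Gamma(\lambda)\ge\kappa_0D(\lambda/\lambda_*-1)\qquad(\lambda\ge\lambda_*). \tag{8}$$

*Proof.* See Appendix E.

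For $d\ge6$, split the coordinates into $D=\max\{5,\lfloor d/20\rfloor\}$ shared ones and $\nu=d-D$ tested ones. We mark them by superscripts $\mathrm S$ and $\mathrm T$.

Let $p(x)=e^{-\|x\|^2/(20D)}$ on $\mathbb R^D$, and let $V=p*\phi_{1/(m-1)}$. Computing the Gaussian convolution verifies the first hypothesis of Lemma 3, and Jensen's inequality verifies the second. Also, $\mathbb E_\theta p(W^{\mathrm S})=\mathbb E_\theta V(X^{\mathrm S})$.

Write $T(y)=\Pr(\chi^2_\nu>y)$, and choose $u$ so that

$$T(u)=\tau:=\frac{\lambda_*}{\nu(4m/5-1)}. \tag{9}$$

> **Algorithm 2: Split withholding (for each agent)**
>
> 1. Add independent Gaussian noise to $W^{\mathrm T}$ to obtain $\widetilde W\sim\mathcal N(\theta^{\mathrm T},4m\mathbf I)$.
> 2. Return $\widetilde W$ and $W^{\mathrm S}$.
> 3. Let $\bar Y$ be her submitted mean, or $0$ if she submits nothing. She fails the test if $\|\bar Y^{\mathrm T}-\widetilde W\|^2>5mu$.
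> 4. If she fails, withhold $W^{\mathrm T}$ with probability $p(W^{\mathrm S})$. In all other cases, return $W^{\mathrm T}$.

**Theorem 3.** *There is an absolute constant $C_0$ with the following property. If $d\ge6$, $m\ge2$, and $m+d\ge C_0$, then Algorithm 2 has a truthful efficient equilibrium for every $n\ge1$.*

*Proof.* See Appendix F.

Here shrinkage on the shared coordinates pays for false alarms on the tested ones.

## V. Worst-Off-Agent Analysis for a Scalar Mean

This section shows that Theorem 2 has the right leading constant in the scalar setting of [1]. The main step is that an agent can offset additional punishment by correcting her estimate, whatever the mechanism.

**Lemma 4.** *For each $\kappa\in(0,1)$, there are $\varepsilon_0,C>0$ such that the following holds for $0<\varepsilon\le\varepsilon_0$ and $0<\gamma\le1$. Let $h$ be a randomized estimator based on $X\sim\mathcal N(\theta,1)$ with maximum risk at most $1+\varepsilon$. Then $|B|\le\sqrt\varepsilon$ and $w\le C\sqrt\varepsilon$. Moreover, some function $k$ with $|k|\le C\sqrt\varepsilon$ satisfies, for all $\theta$,*

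$$\mathbb E_\theta(h+k(h)-\theta)^2+\gamma\operatorname{Var}_\theta(h-X)\le1+\varepsilon+(1+\kappa)(2\gamma+\gamma^2)\varepsilon. \tag{10}$$

*Proof.* See Appendix G.

**Theorem 4.** *Let $d=1$, $m\to\infty$, and $n/\ln m\to\infty$. Every equilibrium of every mechanism satisfies*

$$\max_ip_i\ge\Big(1+\frac{1-o(1)}{4\ln m}\Big)\frac{P^*}{m}.$$

*Proof.* See Appendix H.

In this regime, the best penalty ratio among symmetric equilibria is thus $1+(1+o(1))/(4\ln m)$. By Theorem 2, the loss has strictly smaller order in every higher dimension.

## VI. Conclusion

We have shown that unrestricted strategic agents can share data truthfully at no social loss. For a fixed optimal sample size $n\ge2$ and many agents, this is possible exactly in the dimensions where the sample mean is inadmissible. From six dimensions on, the restriction on $n$ disappears.

The constructions rely on the maximum-risk penalty and the deterministic sample sizes of [1]. Truthful submission is a best response but not the only one, and the constants are not optimized. We have not determined whether exact efficiency is possible for very large $n$ when $d\in\{3,4,5\}$, or whether the rates of Theorem 2 are optimal for $2\le d\le5$.

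## Appendix

### A. Proof of Theorem 1

With $N'$ samples in total, the average penalty is at least $d(N/N'+N'/N)$. Efficiency therefore forces $N'=N$ and maximum risk $d$ for every agent. By sufficiency, each $h_i$ is a randomized estimator based on $X$.

The estimator $(h_i+X)/2$ has risk at most $d-w/4$. For $d\le2$, the admissibility of $X$ [10], [11] gives $w\equiv0$. If the bias is constant, (3) gives $w\equiv0$ in any dimension. In either case, $h_i=X$ almost surely.

Some agent has $n_i\ge n\ge2$. Let her collect $n_i-1$ samples, and add fresh centered Gaussian residuals to their mean to form a dataset of size $n_i$. She then follows her old strategy on this dataset.

The law of the artificial dataset is absolutely continuous with respect to the honest law. Her estimate is therefore still the pooled mean, now computed with the artificial data. Its variance per coordinate is

$$\frac{N-n_i}{N}+\frac{n_i^2}{N(n_i-1)}\le1+\frac2N.$$

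She loses at most $2d/N$ and saves $d/n=md/N$, which is a strict gain. ∎

### B. Proof of Lemma 1

The heat equation $\partial_u\phi_u=\frac12\Delta\phi_u$ and integration by parts give

$$4\Delta\psi_\varepsilon=\varepsilon\psi_\varepsilon-8\phi_2. \tag{11}$$

Since $\psi_\varepsilon$ is the convolution of a positive measure with $\phi_2$, we have $\nabla^2\ln\psi_\varepsilon\succeq-\mathbf I/2$. Together with (11), this yields $\|2\nabla\ln\psi_\varepsilon\|^2\le2d+1$. The same bound holds for $b=2\nabla\ln\Psi$, which is a convex combination of such vectors. Part (a) follows from Stein's formula, because $2\operatorname{div}b+\|b\|^2=4\Delta\Psi/\Psi$.

For (b), let $f=\psi_{\varepsilon'}^2/Z$ with $Z=\int\psi_{\varepsilon'}^2$. A product of two centered Gaussian densities with variances at least 2 is proportional to one with variance at least 1. Hence $f=\pi*\phi_1$ for some prior $\pi$. By (11) and the Cauchy–Schwarz inequality,

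$$I(f)=\frac4Z\int\|\nabla\psi_{\varepsilon'}\|^2=\frac{A(\varepsilon')}Z-\varepsilon',\qquad\int V_\varepsilon f\ge\frac{A(\varepsilon')^2}{A(\varepsilon)Z}.$$

These give the lower bound on $F$. Finally, (4) and part (a) with the single point $0$ give $d-I(f)\le d+\varepsilon-\int V_\varepsilon f$. This is $F(1)\le\varepsilon$. ∎

### C. Proof of Lemma 2

All estimates below are uniform in $n$. We have $z^2/2=(1-2\alpha-o(1))\ln m$. The quantities $zm^{-\alpha}$, $\rho/\Lambda$, and $\rho^2/m$ are all $o(\omega)$.

*1) The reference strategy.* Its risk is at most (7) plus the four terms

$$L_{s,j}=\Pr\nolimits_\theta(\hat s=-s)\;\mathbb E_\theta q(W-y_{s,j})\;\|\theta-sa\mathbf e_1\|^2.$$

Fix $y=y_{s,j}$ and put $r=\|\theta-y\|$. It suffices to show that

$$L_{s,j}\le\mathbb E_\theta[8\phi_2(X-y)/\Psi(X)]. \tag{12}$$

Suppose first that $r\le4\rho$. Then

$$\Pr\nolimits_\theta(\hat s=-s)\le Q\big(z-2\Lambda\sqrt{\xi_1/m}\big)=(1+o(\omega))Q(z),$$

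and $\|\theta-sa\mathbf e_1\|^2=(1+o(\omega))\Lambda^2$. On the ball $\|x-y\|\le\rho$, the density of $W$ is at most $1+o(\omega)$ times that of $X$.

On this ball we also have $\Psi(x)=(1+o(\omega))\psi_\varepsilon(x-y)$. To see this, note that the other anchors are at distance at least $\Lambda$ from $x$.

- For $d\ge3$, use $\psi_0(x)\asymp(1+\|x\|)^{2-d}$.
- For $d\le2$, splitting the integral defining $\psi_\varepsilon$ at $u=\Lambda$ bounds each other term by $\exp(-m^{1/5})$, whereas $\psi_\varepsilon(x-y)\ge e^{-\rho^2/6}/C$.

Since $\Lambda^2Q(z)=C_V$, the factor $1-\omega$ in $q$ absorbs all these errors, and (12) holds.

Suppose now that $r>4\rho$. As $q$ is supported on a ball of radius $\rho$,

$$L_{s,j}\le C\rho^d(r+\Lambda)^2e^{-r^2/4}.$$

Since $\Psi\le C\ln^2m$, the right side of (12) is at least $e^{-r^2/6}/(C\ln^2m)$. As $r>4\ln m$, (12) holds for large $m$.

*2) Strategies with $\xi<1$.* Put $t=\xi/m$. By sufficiency, the agent's data can be generated from private randomness and $U=\sqrt t\,\theta+G$, where $G\sim\mathcal N(0,\mathbf I)$.

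Use the prior $\theta=y+\vartheta$, where $y=y_{s,j}$ is a uniform anchor and, independently, $\vartheta\sim\pi$ from Lemma 1(b). Add unseen samples to bring her total to $n$, and let $X$ be the mean of all $N$ samples. Then

$$X=(1-t)\theta+\sqrt t\,U+\zeta,$$

where $(\zeta,W-\theta)$ is independent of $(y,\vartheta,U)$. The posterior mean given $y$ and all samples is $\delta=X+\nabla\ln f(X-y)$. By (4) and orthogonality, her Bayes risk is

$$d-I(f)+\mathbb E\|h-\delta\|^2. \tag{13}$$

Fix $s$, $\vartheta$, $U=v$, $\zeta$, $W-\theta$, and her private randomness. These determine her sign $\hat s$ and her estimate $h_0$ upon withholding. If $\hat s=-s$, withholding has probability at least $q(\vartheta+W-\theta)$ for either value of $j$. The two corresponding values of $\delta$ are at least $2\Lambda(1-t)-C$ apart. The average of $\|h_0-\delta\|^2$ over $j$ is therefore at least $(1-o(\omega))\Lambda^2$.

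Let $z'=a\sqrt t=z\sqrt{\xi/\xi_1}$ and $\kappa=2m^{-\alpha}$. When $\|\vartheta\|\le\Lambda$, the density of $U$ at $v$ is, for either $j$, at least

$$g_s(v)=(2\pi)^{-d/2}\exp\big(-(\|v-sz'\mathbf e_1\|+\kappa)^2/2\big).$$

Whichever sign she reports is wrong for one value of $s$. It follows that

$$\mathbb E\|h-\delta\|^2\ge(1-o(\omega))\Lambda^2\cdot\mathbb E\big[q(W-y)\mathbf 1\{\|\vartheta\|\le\Lambda\}\big]\cdot\frac12\int\min_sg_s. \tag{14}$$

The last factor equals $\mathbb E[\mathbf 1\{G_1>z'\}e^{-\kappa\|G\|-\kappa^2/2}]$. Since $\mathbb E[\|G\|\mid G_1>z']\le z+C$, Jensen's inequality bounds it below by $(1-o(\omega))Q(z')$.

For the middle factor, (5) shows that $W-y$ has density at least $(1-1/m)^{d/2}f$. The truncations $\|W-y\|\le\rho$ and $\|\vartheta\|\le\Lambda$ cost at most $e^{-\rho^2/12}+\Pr(\|W-\theta\|>\Lambda/2)$, which is smaller than every power of $1/m$. On the other hand, $F(2)\ge\varepsilon'$ gives $\int V_\varepsilon f\ge\eta/2$. The middle factor is thus at least $(1-\omega-o(\omega))\int V_\varepsilon f/C_V$.

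By (13) and (14), her maximum risk is at least $d+F(\lambda)$, where $\lambda=(1-2\omega)Q(z')/Q(z)$.

Integrality gives $\xi\le1-1/n$, so $\xi_1-\xi\ge\eta$. The function $Q(x)e^{x^2/2}$ is decreasing, and $\omega=o(\eta)$. Hence

$$\lambda\ge(1-2\omega)\Big(1+\frac{z^2}{2\xi_1}(\xi_1-\xi)\Big)\ge1+K(\xi_1-\xi).$$

Now $F$ is increasing and affine, with $F(1)\le\varepsilon$ and $F(1+K\eta)\ge\varepsilon+(1+\alpha)d\eta$. Therefore $F(\lambda)\ge\varepsilon+(1+\alpha)d(\xi_1-\xi)$. Adding the cost $d\xi$ proves (b). ∎

### D. Proof of Theorem 2

*1) Parameters.* As $\varepsilon\to0$, (6) gives

$$-\frac{A'(\varepsilon)}{A(\varepsilon)}\sim\frac1{2\varepsilon}\quad(d=1),\qquad-\frac{A'(\varepsilon)}{A(\varepsilon)}\sim\frac1{\varepsilon\ln(1/\varepsilon)}\quad(d=2).$$

Assumption 1 therefore holds for large $m$ with $\eta=m^{-\alpha/4}$ and

$$\varepsilon=\frac{1+2\alpha}{2K}\quad(d=1),\qquad\varepsilon=\frac{2(1+2\alpha)}{K\ln\ln m}\quad(d=2).$$

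For $d\ge3$, take $\alpha=1/4$ and $\varepsilon=0$. Then

$$A(0)-A(\varepsilon')\le C\int_0^\infty\min\{1,\varepsilon'u\}(u+4)^{-d/2}\,du.$$

This is $O(\sqrt{\varepsilon'})$ for $d=3$ and $O(\varepsilon'\ln(1/\varepsilon'))$ for $d\ge4$. Assumption 1 thus holds with $\eta=r_d(m)$, if the constant in $r_3$ is large enough and $\gamma_d\le1/16$ is small enough.

*2) Exact efficiency.* If $d\ge3$ and $\eta n<1$, then $\xi_1=1$. The reference strategy has penalty at most $2d$. By Lemma 2(b) and (2), no deviation does better.

*3) General $n$.* Consider one agent who faces a genuine $W$ and chooses a sample size, a sign, and an estimator. We first show that she has an optimal strategy. Only finitely many sample sizes can be competitive, so fix one.

By convexity of the loss, we may average her estimator over her private randomness given her data and sign. A strategy then consists of probabilities $\beta_s(x)$ of reporting $s$ on data $x$, and estimators $h_s(x,o)$, where $o$ is the allocation. With $H_s=\beta_sh_s$, the risk is

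$$\sum_s\int\frac{\|H_s-\beta_s\theta\|^2}{\beta_s}\,dP_{\theta,s}. \tag{15}$$

Here $P_{\theta,s}$ is the law of $(x,o)$ when $s$ is always reported. For fixed $s$, these laws have the same null sets. With $0/0=0$, the integrand is convex and lower semicontinuous in $(\beta_s,H_s)$.

Along a sequence minimizing the maximum risk, $(\beta_s,H_s)$ is bounded in $L^2(P_{0,s})$. By Mazur's lemma, some convex combinations of its tails converge almost everywhere. Convexity and Fatou's lemma, applied at each $\theta$, show that the limit is optimal.

Let $(n^\circ,\beta^\circ,h^\circ)$ be an optimal strategy. Lemma 2 gives $n^\circ\ge n$. Modify Algorithm 1 to draw $\hat s$ by applying $\beta^\circ$ to the submission, with $\hat s=+1$ if its size is not $n^\circ$, and to reveal $\hat s$.

Suppose that the others truthfully submit $n^\circ$ samples. Every strategy of the remaining agent then induces a strategy in the single-agent problem, and truthful submission of $n^\circ$ samples attains its optimum. This gives a symmetric truthful equilibrium with

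$$\mathrm{PR}\le\frac{d+\varepsilon+d\xi_1}{2d}\le1+\frac{\varepsilon}{2d}+\frac\eta2.$$

Substituting the parameters, with $\alpha$ arbitrarily small when $d\le2$, completes the proof. ∎

### E. Proof of Lemma 3

All constants in this proof are absolute. On $[0,\infty)$, $\Gamma$ is convex, nondecreasing, and 1-Lipschitz. Wide Gaussian priors show that $\Gamma\ge0$.

Hardy's inequality states that $I(f)\ge(D-2)^2\int f/\|x\|^2$ whenever $\sqrt f\in H^1(\mathbb R^D)$. Since $\|x\|^2V\le21D$ and $\|x\|^4V\le(21D)^2$, it gives

$$\int Vf\le\frac CDI(f),\qquad\int\|x\|^2Vf\le CI(f). \tag{16}$$

Thus $\lambda_*>0$. Taking $f=\phi_1$ shows that $\lambda_*\le D/0.9$. By continuity, $\Gamma(\lambda_*)=0$.

In a Gaussian location model with a nonnegative loss that is convex, continuous, and coercive in the action, the minimax risk equals the supremum of the Bayes risks [20]. Apply this to the loss $\|h-\theta\|^2+\lambda_*\mathbb E_\theta V(X)$. By (4), the value is $D+\Gamma(\lambda_*)=D$. It is attained, by the argument following (15) with a single sign. This gives the required estimator.

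To prove (8), fix $\lambda\in(\lambda_*,2D)$ and a marginal $f$ with $\lambda\int Vf\ge I(f)$. For small $\epsilon>0$, put $y=\epsilon\|x\|^2$ and $f_1=e^{-y}f$. Expanding the gradients gives the localization identity

$$I(f_1)+I(f-f_1)=I(f)+4\epsilon\int\frac{ye^{-y}}{1-e^{-y}}f.$$

We have $\frac{ye^{-y}}{1-e^{-y}}\le\frac{1-e^{-y}}y$ and $e^{-y}\le\frac{1-e^{-y}}y$. Applying Hardy's inequality to $f-f_1$ therefore yields

$$I(f)-I(f_1)\ge\epsilon\big((D-2)^2-4\big)\int\frac{1-e^{-y}}yf\ge\epsilon D(D-4)\int f_1. \tag{17}$$

By (16), we also have $\int Vf_1\ge(1-C\epsilon D)I(f)/\lambda$.

The function $f_1$ is a mixture of Gaussians with variance $1/(1+2\epsilon)$. Convolve it with a Gaussian to obtain a mixture $f_2$ with variance 1. Then $\int f_2=\int f_1$, and $I(f_2)\le I(f_1)$ by convexity of $I$. Also, $f_2\ge e^{-\epsilon D}f_1$ by (5). For $\epsilon D$ below an absolute constant, it follows that

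$$\lambda(1+C\epsilon D)\int Vf_2-I(f_2)\ge I(f)-I(f_1)\ge\epsilon D(D-4)\int f_2.$$

Normalize $f_2$ and let $\lambda\downarrow\lambda_*$. This gives $\Gamma(\lambda_*(1+C\epsilon D))\ge\epsilon D(D-4)$ for all small $\epsilon$. Convexity, $\Gamma(\lambda_*)=0$, and $D-4\ge D/5$ now give (8). ∎

### F. Proof of Theorem 3

We have $d\le24D$. By (9) and Lemma 3, $\tau\le4D/(\nu m)$. Hence $\tau\le20/m$ always, and $\tau\le1/8$ when $d\ge100$. In particular, $u$ is well defined when $m+d$ is large.

*1) Honest risk.* The agent collects and submits $n$ samples. On the shared coordinates, she uses the estimator of Lemma 3. On the tested coordinates, she uses $X^{\mathrm T}$ if $W^{\mathrm T}$ is returned, and $\frac45\bar Y^{\mathrm T}+\frac15\widetilde W$ otherwise.

These two estimates have variances $1$ and $4m/5$ per coordinate. Each is uncorrelated with, and hence independent of, $\bar Y^{\mathrm T}-\widetilde W$. She fails the test with probability $\tau$, so her risk on the tested coordinates is

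$$\nu+\nu\tau(4m/5-1)\,\mathbb E_\theta p(W^{\mathrm S})=\nu+\lambda_*\mathbb E_\theta V(X^{\mathrm S}).$$

Her total risk is at most $d$, and her penalty is at most $2d$.

*2) Deviations.* By (2), it remains to show that $\xi<1$ implies a maximum risk $\bar R\ge d(2-\xi)$. Take independent priors $\theta^{\mathrm T}\sim\mathcal N(0,L\mathbf I)$ and $\theta^{\mathrm S}\sim\pi$, and put $f=\pi*\phi_1$.

Given her data, her randomness, $\widetilde W$, and $W^{\mathrm S}$, the decision to withhold is independent of $\theta$. As $L\to\infty$, the posterior variance of each tested coordinate therefore tends to

$$v_0=\frac m{\xi+1/4}\ \text{ upon withholding},\qquad v_1=\frac m{\xi+m-1}\ \text{ otherwise}.$$

Given her data, her randomness, and $W^{\mathrm S}$, the vector $\widetilde W$ is spherical Gaussian with variance $4m+(\xi/m+1/L)^{-1}$. A ball of fixed radius has the most mass when centered at the mean. In the limit, her conditional failure probability is thus at least

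$$T\Big(\frac{5\xi u}{1+4\xi}\Big)\ge\tau_s:=T((1-s)u),\qquad s=\frac{1-\xi}5.$$

Her Bayes risk on the shared coordinates is at least $D-I(f)$. Since $v_0\ge v_1$, writing $J=\tau_s\int Vf\in[0,1]$ gives

$$\bar R\ge\nu\big((1-J)v_1+Jv_0\big)+D-I(f). \tag{18}$$

Use $v_1\ge1$ and $v_0\ge4m/5$, and take the supremum over $\pi$. By (8),

$$\bar R\ge d+\Gamma(\lambda_*\tau_s/\tau)\ge d+\kappa_0D(\tau_s/\tau-1).$$

With $K_0=120/\kappa_0$, it therefore suffices to have

$$\tau_s\ge(1+K_0s)\tau. \tag{19}$$

*3) The chi-square tail.* The density of $\ln\chi_\nu^2$ is log-concave, with logarithmic derivative $(\nu-y)/2$ at $\ln y$. Hence $-d\ln T(y)/d\ln y\ge(y-\nu)/2$, and

$$\tau_s\ge\min\{(1+K_0s)\tau,\ T(\nu+2K_0)\}. \tag{20}$$

The numbers $T(\nu+2K_0)$ are positive and tend to $1/2$ as $\nu\to\infty$. Thus $\tau_0=\inf_\nu T(\nu+2K_0)/(1+K_0)$ is a positive absolute constant. If $\tau\le\tau_0$, then (19) holds for every $\xi<1$. This covers all $m\ge20/\tau_0$.

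In the remaining case, $\tau_0<\tau\le1/8$, and $d$ can be made as large as needed by increasing $C_0$. Then (20) gives (19) for $s\le1/K_0$.

For $s>1/K_0$, Chebyshev's inequality and $\tau>\tau_0$ give $u\le\nu+C\sqrt\nu$. Hence $\tau_s\ge0.95$ for large $d$. Taking $\pi$ to be the point mass at $0$ in (18), and using $\nu\ge0.95d$ and $m\ge2$, we get

$$\bar R\ge0.9\,\nu\tau_sv_0\ge\frac{1.6d}{\xi+1/4}>d(2-\xi).$$

The last step uses $(2-\xi)(\xi+1/4)\le81/64$. ∎

### G. Proof of Lemma 4

Put $S=h-X$ and $Z=X-\theta$. By (3),

$$2B'+B^2\le2B'+w\le\varepsilon.$$

If $B<-\sqrt\varepsilon$ at some point, this inequality forces $B$ to blow up at a finite point to its right. If $B>\sqrt\varepsilon$, the same happens to its left. Thus $|B|\le\sqrt\varepsilon$, and every bounded interval $J$ satisfies

$$\int_Jw\le\varepsilon|J|+4\sqrt\varepsilon. \tag{21}$$

Fix a small $s>0$, on which constants may depend. Let $M(x)=\mathbb E[S^2\mid X=x]$, so that $w=M*\phi_1$. Put $M_s=M*\phi_s$ and $\tilde w=M*\phi_{1+s}$. By (21), $M$ has integral $O(\sqrt\varepsilon)$ on every unit interval. Hence $w,M_s,\tilde w\le C\sqrt\varepsilon$. By (5), $\tilde w\ge(1-s)w$.

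Choose $\ell_0$ with $2Q(\ell_0)\le s$, and let $\beta=\sqrt\varepsilon+\ell_0\varepsilon/2$. Since $w=M_s*\phi_{1-s}$, applying (21) to the $\ell_0$-enlargement of $J$ gives $\int_J((1-s)M_s-\varepsilon)\le4\beta$. Define

$$g(x)=\beta-\frac12\sup_{y\le x}\int_y^x\big((1-s)M_s-\varepsilon\big).$$

Then $g$ is Lipschitz, $|g|\le\beta$, and $-M_s\le2g'\le\varepsilon-(1-s)M_s$ almost everywhere. Write

$$(h-\theta)g(h)=Zg(X)+Sg(\theta)+\mathcal R,\qquad\mathcal R=Z(g(h)-g(X))+S(g(h)-g(\theta)).$$

We claim that $\mathbb E_\theta|\mathcal R|\le s(\varepsilon+\tilde w(\theta))$ for small $\varepsilon$. We always have $|\mathcal R|\le C\sqrt\varepsilon(1+|Z|)|S|$. Consider three events.

- On $\{|Z|>\ell_1\}$, Cauchy–Schwarz bounds the contribution by $s(\varepsilon+\tilde w)/3$, for a large enough constant $\ell_1$.
- On $\{|Z|\le\ell_1,|S|>1\}$, the contribution is at most $C\sqrt\varepsilon\,w$.
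- On $\{|Z|\le\ell_1,|S|\le1\}$, the contribution is at most $C(\varepsilon+\tilde w)\sqrt w$. Indeed, comparing Gaussian kernels gives $M_s(x)\le C\tilde w(\theta)$ for $|x-\theta|\le\ell_1+1$, so $|g'|\le C(\varepsilon+\tilde w(\theta))$ there.

Since $w\le C\sqrt\varepsilon$, the claim follows. Using $\mathbb E[Zg(X)]=\mathbb Eg'(X)$, we obtain

$$2\mathbb E_\theta[(h-\theta)g(h)]\le(1+2s)\varepsilon-(1-3s)\tilde w+2|B|\beta.$$

Let $\gamma'=\gamma/((1-s)(1-3s))$ and $k=\gamma'g$. As $\operatorname{Var}_\theta S=w-B^2$, the left side of (10) is at most

$$1+\varepsilon+\gamma'(1+2s)\varepsilon-\gamma B^2+2\gamma'|B|\beta+\gamma'^2\beta^2\le1+\varepsilon+\gamma'(1+2s)\varepsilon+\gamma'^2\beta^2(1+1/\gamma).$$

Choosing $s$ and then $\varepsilon_0$ small enough proves (10). ∎

### H. Proof of Theorem 4

We may assume that $\max_ip_i\le(1+1/\ln m)P^*/m$. The total sample size then satisfies $N'/N\to1$.

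Take an agent with the largest $n_i$, and let $t=n_i/N'\ge1/m$. Rescale so that the mean $X$ of all $N'$ samples has variance 1, and write her maximum risk as $1+\varepsilon$. Then

$$\frac{p_i}{P^*/m}=\frac12\Big((1+\varepsilon)\frac N{N'}+mt\frac{N'}N\Big)\ge\sqrt{mt(1+\varepsilon)}.$$

Thus $mt\to1$ and $\varepsilon=O(1/\ln m)$, and her sampling cost is $1+o(1)$ in these units. It suffices to show that $\varepsilon\ln m\ge1/2-o(1)$. For this purpose, we may replace $\varepsilon$ by $\max\{\varepsilon,(\ln m)^{-2}\}$.

Fix $a,\kappa\in(0,1/2)$, and define

$$\eta n_i=\lceil an_i/\ln m\rceil,\qquad\ell^2=2\ln m+10\ln\ln m,\qquad1+\gamma=e^{\eta\ell^2/2}.$$

Then $\eta\sim a/\ln m$ and $1+\gamma\to e^a$.

Let her collect $(1-\eta)n_i$ samples, with mean $U$, and fabricate a dataset of size $n_i$ as in Appendix A. She runs her old strategy to obtain $h$, and forms $\hat h=h+k(h)$ using Lemma 4. She then projects $\hat h$ onto $[U-\ell/\sqrt t,\,U+\ell/\sqrt t]$.

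Put $G=\sqrt t(U-\theta)$. The likelihood ratio of the deviating law to the equilibrium law is $L=\sqrt{1-\eta}\,e^{\eta G^2/2}$. If $|G|\le\ell$, projection does not increase the error. Otherwise, the error is at most $2|G|/\sqrt t$. With $\bar L=\min\{L,1+\gamma\}$ and expectations under the equilibrium law, her risk is therefore at most

$$\mathbb E[\bar L(\hat h-\theta)^2]+\frac4t\mathbb E[LG^2\mathbf 1\{|G|>\ell\}].$$

The second term is $O(m\ell e^{-(1-\eta)\ell^2/2})=o(\eta)$.

For the first term, let $Z=X-\theta$ and $S_0=h-X-B(\theta)$. Since $|B|+|k|\le C\sqrt\varepsilon$,

$$(\hat h-\theta)^2=Z^2+S_0^2+\mathcal R',\qquad|\mathcal R'|\le C(1+|Z|)(\sqrt\varepsilon+|S_0|).$$

Uniformly in $\theta$, we have

$$\mathbb E[(\bar L-1)Z^2]\le\mathbb E[(L-1)Z^2]=\frac{t\eta}{1-\eta}=o(\eta),$$

$$\mathbb E[(\bar L-1)S_0^2]\le\gamma\operatorname{Var}_\theta(h-X),$$

$$\mathbb E|(\bar L-1)\mathcal R'|\le C\|L-1\|_4(\sqrt\varepsilon+\sqrt w)=o(\eta).$$

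The last line uses Hölder's inequality and $\|L-1\|_4=O(\eta)$.

By (10), her new maximum risk is at most $1+\varepsilon+(1+\kappa)(2\gamma+\gamma^2)\varepsilon+o(\eta)$. She saves $(1+o(1))\eta$ in cost. The equilibrium condition thus requires

$$\varepsilon\ln m\ge\frac{a}{(1+\kappa)(e^{2a}-1)}-o(1).$$

Letting $a,\kappa\to0$ completes the proof. ∎
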